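\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\autB}{\mathcal{B}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\rew}{\mathcal{R}}
\newcommand{\Sig}{\mathcal{F}}
\newcommand{\Qfin}{Q_{\mathrm{acc}}}
\newcommand{\run}{\widehat{\delta}}
\newcommand{\ev}[1]{\vec{\delta}(#1)}
\newcommand{\Img}{\mathrm{Im}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\allEq}{\textsf{all-eq}}

\title{Consistency of Term Rewriting with Tree Automata: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

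\begin{abstract}
Kopystiański and Otop characterized when a term rewriting system is consistent with the language of a tree automaton, and gave upper and lower bounds on the complexity of checking this.
We give a short, self-contained proof of these results.
One argument covers all three notions of consistency, one algorithm covers both tractable classes, and hardness follows directly from CNF satisfiability.
Our reduction also repairs an error in the original lower bound for linear rules.
\end{abstract}

\section{Introduction}

\paragraph{Active automata learning.}
In Angluin's model~\cite{angluin}, a learner identifies a regular language by asking a teacher whether a word belongs to it and whether a candidate automaton recognizes it.
The same model is used for regular tree languages~\cite{drewes}.
Queries of the second kind, called equivalence queries, are hard to answer in practice, so it pays to avoid them.

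\paragraph{Term rewriting as advice.}
Fica and Otop~\cite{fica} proposed giving the learner rewrite rules that are known to preserve membership in the target language.
Kopystiański and Otop~\cite{ko} carried this over to trees.
For instance, the rule $f(X,f(Y,Z)) \to f(f(X,Y),Z)$ tells the learner that the bracketing of $f$ does not matter.
A candidate that violates a rule is wrong, and the violation yields a counterexample without an equivalence query.

\paragraph{Contributions.}
The main result of~\cite{ko} is a criterion for a candidate to be consistent with the advice, together with the complexity of testing it.
It is spread over several statements in Section~3 of that paper.
We collect them in Theorem~\ref{t:main} and prove it with three simplifications.
\begin{enumerate}
\item By reversing rules, we reduce the three notions of consistency to one, whose criterion is read off the definitions (Section~\ref{s:criterion}).
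This replaces two separate proofs, each in two directions.
\item We treat both tractable classes at once, by evaluating terms on sets of states (Section~\ref{s:deciding}).
The state-counting functions of~\cite{ko} are not needed.
\item We prove hardness for linear rules from plain CNF satisfiability, using only the connectives $\land$ and $\lor$ (Section~\ref{s:hardness}).
This removes both Tovey's theorem on bounded occurrences~\cite{tovey} and the equality gadget of~\cite{ko}.
The original reduction is in fact incorrect as written (Remark~\ref{r:error}).
\end{enumerate}
Section~\ref{s:linear} is a supplement that the proof does not use.
It shows that full consistency of linear rules, left open in~\cite{ko}, is decidable in polynomial time.

\paragraph{Related work.}
The criterion is due to~\cite{ko}, which builds on the word case~\cite{fica}.
The order in it is the classical syntactic order; see~\cite{pin} for words and~\cite{petkovic} for trees.
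Searching pairs of states and evaluating on sets of states are textbook methods~\cite{tata}.
Thus the first two items above are economies obtained with standard tools, while the third changes the construction.

Straßburger~\cite{strassburger} proved that implication between linear negation-free formulas is \coNP-complete; see also Das and Straßburger~\cite[Proposition~6.1]{das}, who note that sound rewriting requires positive contexts.
Their reduction introduces variables for each \emph{pair} of complementary literal occurrences.
Ours takes one variable per occurrence and has linear size.
Its idea of selecting non-conflicting occurrences comes from Karp's reduction to the clique problem~\cite{karp}, and related monotone encodings appear in work on read-once functions~\cite{elbassioni,kozachinskiy}.
Section~\ref{s:linear} adapts the method by which Berkholz, Micun and Razgon~\cite{berkholz} compare tree decision diagrams of different shapes.

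\section{Preliminaries}

\subsection{Terms and rewriting}
We work over a finite signature $\Sig$ that has a constant.
A \textbf{tree} is a ground term, and $|t|$ is the number of nodes of a term~$t$.
A term is \textbf{linear} if no variable occurs in it twice.
A \textbf{context} $c$ has exactly one variable occurrence, its hole $X$, and $c(t)$ is obtained by putting $t$ in the hole.
The term $X$ itself is a context.

A \textbf{term rewriting system (TRS)} $\rew$ is a finite set of rules $l \to r$, where $l$ and $r$ are arbitrary terms.
A rule is \textbf{linear} if both of its sides are.
The rewrite steps between trees are
\[ c(\sigma(l)) \to_{\rew} c(\sigma(r)), \]
where $l \to r \in \rew$, $c$ is a context, and $\sigma$ substitutes trees for the variables of the rule.
We write $\to_{\rew}^*$ for the reflexive and transitive closure.
Allowing non-ground intermediate terms, as~\cite{ko} does, gives the same relation on trees, because their variables can be replaced by a constant.

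\subsection{Tree automata}
A \textbf{deterministic finite tree automaton (DFTA)} $\aut = (\Sig,Q,\Qfin,\delta)$ has a transition $\delta(q_1,\ldots,q_k,f) \in Q$ for each $k$-ary symbol $f$ and all $q_1,\ldots,q_k \in Q$.
Its size $|\aut|$ is $|Q|$ plus the length of the transition table.
Bottom-up evaluation assigns a state $\run(t)$ to each tree $t$, and $\lang(\aut) = \{t \mid \run(t) \in \Qfin\}$.

The reachable states are found in polynomial time by repeatedly marking the result of a transition whose arguments are marked.
We delete the other states, so \emph{all states are assumed reachable}.
Recording the transition that first marks each state $q$ gives a tree $s_q$ with $\run(s_q) = q$.
These trees are stored in one directed acyclic graph (DAG) with $|Q|$ nodes.
By the Myhill--Nerode theorem~\cite{tata}, $\aut$ is \textbf{minimal} exactly when for any two states $p \neq q$ there is a context $c$ such that just one of $c(s_p)$, $c(s_q)$ is accepted.

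\subsection{State transformations}
A \textbf{valuation} $\alpha$ maps variables to states.
We write $\ev{t}(\alpha)$ for the state obtained by evaluating the term $t$ with each variable $Y$ set to $\alpha(Y)$.
For a substitution $\sigma$ of trees for variables, induction on $t$ gives
\begin{equation}\label{e:subst}
\run(\sigma(t)) = \ev{t}(\run \circ \sigma).
\end{equation}
For a context $c$, we regard $\ev{c}$ as a map $Q \to Q$.
For a rule $l \to r$, both $\ev{l}$ and $\ev{r}$ take valuations of all variables of the rule.

\section{Checking advice against a tree automaton}

We recall the definitions from~\cite{ko} and state the theorem.
We then prove the criterion, the upper bounds and the lower bounds, in this order.

\begin{definition}
A TRS $\rew$ is \emph{positively consistent} with a tree language $\lang$ if $s \in \lang$ and $s \to_{\rew}^* t$ imply $t \in \lang$, for all trees $s,t$.
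It is \emph{negatively consistent} if $s \notin \lang$ and $s \to_{\rew}^* t$ imply $t \notin \lang$.
It is \emph{fully consistent} if both hold.
\end{definition}

\begin{definition}
For states $p,q$ of $\aut$, let $p \leq_{\aut} q$ if $\ev{c}(p) \in \Qfin$ implies $\ev{c}(q) \in \Qfin$ for every context $c$.
Let $\ev{l} \preccurlyeq_{\aut} \ev{r}$ if $\ev{l}(\alpha) \leq_{\aut} \ev{r}(\alpha)$ for every valuation $\alpha$.
\end{definition}

\begin{theorem}\label{t:main}
Consider a TRS $\rew$ and a DFTA $\aut$ over the same signature.
\begin{enumerate}[(a)]
\item Let $\aut$ be minimal. Then $\rew$ is positively, negatively or fully consistent with $\lang(\aut)$ if and only if every rule $l \to r \in \rew$ satisfies, respectively,
\[ \ev{l} \preccurlyeq_{\aut} \ev{r}, \qquad \ev{r} \preccurlyeq_{\aut} \ev{l}, \qquad \ev{l} = \ev{r}. \]
\item All three consistency problems are in \coNP.
They are decidable in polynomial time for rules with at most $N$ variables, for any fixed $N$, and for rules $l \to r$ with $l$ linear and $r$ ground.
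For a rule of the latter kind and minimal $\aut$, full consistency is decidable in time $O((|l|+|r|) \cdot |\aut|)$.
\item From a rule and a valuation at which a condition in (a) fails, one can compute in polynomial time two trees, given as DAGs, that violate the corresponding consistency.
In the polynomial cases of (b), the rule and the valuation can also be found in polynomial time.
\item All three problems are \coNP-hard for a single rule with a ground right-hand side.
Positive and negative consistency are \coNP-hard for a single linear rule.
In each case a fixed two-state DFTA suffices.
\end{enumerate}
\end{theorem}

In~\cite{ko}, part (a) corresponds to Lemmas~6 and~15, and part (d) to Lemmas~9 and~16.
Parts (b) and (c) correspond to Proposition~8, Corollary~12 and the accompanying discussion in Sections~3.1 and~3.2.
Corollary~12 inherits the assumption of minimality from Definition~5 and Lemma~6 there.

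\paragraph{Reversing rules.}
Let $\rew^{-1}$ consist of the rules $r \to l$ for $l \to r \in \rew$.
By contraposition, $\rew$ is negatively consistent exactly when $\rew^{-1}$ is positively consistent.
Hence $\rew$ is fully consistent exactly when $\rew \cup \rew^{-1}$ is positively consistent, and it is enough to study positive consistency.

\subsection{Characterizing consistency}\label{s:criterion}

\begin{lemma}\label{l:criterion}
A TRS $\rew$ is positively consistent with $\lang(\aut)$ if and only if $\ev{l} \preccurlyeq_{\aut} \ev{r}$ for all $l \to r \in \rew$.
Here $\aut$ need not be minimal.
\end{lemma}
\begin{proof}
A language is closed under $\to_{\rew}^*$ exactly when it is closed under single steps.
So positive consistency says that for each rule $l \to r$ and each substitution $\sigma$ of trees,
\[ c(\sigma(l)) \in \lang(\aut) \implies c(\sigma(r)) \in \lang(\aut) \quad \text{for all contexts } c. \]
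By~\eqref{e:subst}, this reads $\ev{l}(\alpha) \leq_{\aut} \ev{r}(\alpha)$ for $\alpha = \run \circ \sigma$.
Every valuation $\alpha$ has this form: take $\sigma(Y) = s_{\alpha(Y)}$.
\end{proof}

In a minimal DFTA the relation $\leq_{\aut}$ is antisymmetric.
Applying the lemma to $\rew$, $\rew^{-1}$ and $\rew \cup \rew^{-1}$ therefore proves part~(a).

\subsection{Deciding consistency}\label{s:deciding}

To test the criterion we need the relation $\leq_{\aut}$ and the values taken by the two sides of a rule.

\begin{lemma}\label{l:order}
In polynomial time one can compute $\leq_{\aut}$ and, whenever $p \not\leq_{\aut} q$, the DAG of a context witnessing this.
\end{lemma}
\begin{proof}
Form a graph on $Q \times Q$ with an edge from $(p,q)$ to $(\ev{e}(p),\ev{e}(q))$ for each of the at most $|\aut|$ contexts $e = f(s_{q_1},\ldots,X,\ldots,s_{q_k})$.
Read from the hole to the root, every context acts on states as a composition of these.
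Thus $p \not\leq_{\aut} q$ exactly when a path leads from $(p,q)$ to $\Qfin \times (Q \setminus \Qfin)$.
Composing the contexts along a shortest such path gives the witness.
\end{proof}

For a partial valuation $\beta$, let $\Img(t,\beta)$ be the set of states $\ev{t}(\alpha)$ with $\alpha$ extending $\beta$.

\begin{lemma}\label{l:image}
If $\beta$ assigns every variable that occurs more than once in $t$, then $\Img(t,\beta)$ can be computed in time $O(|t| \cdot |\aut|)$.
So can an extension of $\beta$ attaining any given element of this set.
\end{lemma}
\begin{proof}
At a variable $Y$ the set is $\{\beta(Y)\}$ if $Y$ is assigned, and $Q$ otherwise.
Distinct arguments of a symbol share no unassigned variable, so
\[ \Img(f(t_1,\ldots,t_k),\beta) = \{\delta(q_1,\ldots,q_k,f) \mid q_i \in \Img(t_i,\beta) \text{ for all } i\}. \]
This takes one pass over the transition table per node.
To recover a valuation, record one transition for each state obtained and follow these records down from the root.
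\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
By Lemmas~\ref{l:criterion} and~\ref{l:order}, a rule and a valuation with $\ev{l}(\alpha) \not\leq_{\aut} \ev{r}(\alpha)$ form a certificate of inconsistency that can be checked in polynomial time.
This gives membership in \coNP.

Call a variable \emph{repeated} if it occurs more than once in $l$ and $r$ taken together.
This notion is unaffected by reversing the rule.
The two sides share only repeated variables, so the pairs $(\ev{l}(\alpha),\ev{r}(\alpha))$ form the set
\begin{equation}\label{e:pairs}
\bigcup_{\beta}\ \Img(l,\beta) \times \Img(r,\beta),
\end{equation}
where $\beta$ ranges over the valuations of the repeated variables.
With at most $N$ repeated variables there are at most $|Q|^N$ choices of $\beta$.
We can then compute~\eqref{e:pairs} by Lemma~\ref{l:image} and test its inclusion in $\leq_{\aut}$ in polynomial time.
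This covers both classes, since a rule with $l$ linear and $r$ ground has no repeated variable.
For such a rule and minimal $\aut$, part (a) turns full consistency into the equality $\Img(l,\emptyset) = \{\run(r)\}$, which Lemma~\ref{l:image} tests within the stated time.
\end{proof}

\paragraph{Computing counterexamples.}
Suppose that $\ev{l}(\alpha) \not\leq_{\aut} \ev{r}(\alpha)$.
In the polynomial cases, Lemma~\ref{l:image} recovers such an $\alpha$ from any pair in~\eqref{e:pairs} that lies outside $\leq_{\aut}$.
Put $\sigma(Y) = s_{\alpha(Y)}$ and take the context $c$ from Lemma~\ref{l:order}.
Then $s = c(\sigma(l))$ is accepted and rewrites to the rejected tree $t = c(\sigma(r))$.
Both have DAGs of polynomial size, which proves part~(c).
A learner whose target language is closed under the rule now asks whether $s$ belongs to the target.
If it does not, $s$ is a counterexample; if it does, $t$ is one.

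\subsection{Hardness of consistency}\label{s:hardness}

Let $\autB$ be the DFTA that evaluates Boolean expressions over $\land,\lor,\top,\bot$.
Its states are $0$ and $1$, and $1$ is accepting.
Let $\autB_{\lnot}$ be its extension by the symbol $\lnot$.
In both automata the context $X$ shows that $1 \not\leq 0$.
Every context of $\autB$ is monotone, so $\leq_{\autB}$ is the usual order $0 \leq 1$.
In $\autB_{\lnot}$ the context $\lnot X$ shows that $0 \not\leq 1$, so its order is equality.

\begin{proof}[Proof of Theorem~\ref{t:main}(d)]
We reduce from unsatisfiability of a CNF formula $\varphi$, which is \coNP-complete~\cite{cook,karp}.
By part (a), the rule $\varphi \to \bot$ is consistent with $\lang(\autB_{\lnot})$, in any of the three senses, exactly when $\varphi$ always evaluates to~$0$.
This proves the first claim.

For linear rules, take a variable $Y_o$ for each occurrence $o$ of a literal in $\varphi$.
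We view each clause $C$ as a set of occurrences, and let $P_x$ and $N_x$ be the sets of occurrences of the literals $x$ and $\lnot x$.
The rule $l \to r$ groups the occurrences by clause on the left and by literal on the right:
\[
\bigwedge_{C}\ \bigvee_{o \in C} Y_o
\quad \longrightarrow \quad
\bigvee_{x} \Bigl( \bigl(\bigvee_{o \in P_x} Y_o\bigr) \land \bigl(\bigvee_{o \in N_x} Y_o\bigr) \Bigr).
\]
The bracketing is arbitrary, an empty disjunction is $\bot$, and an empty conjunction is $\top$.
Each $Y_o$ appears once on each side, so the rule is linear.

Say that a valuation \emph{selects} $o$ if it sets $Y_o$ to $1$.
It makes $l$ true and $r$ false exactly when it selects an occurrence in every clause and no two complementary occurrences.
Such a selection exists if and only if $\varphi$ is satisfiable: given a satisfying assignment, select the true literals, and given a selection, make the selected literals true.
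By part (a), the rule is thus positively consistent with $\lang(\autB)$ exactly when $\varphi$ is unsatisfiable.
The reversed rule gives the same for negative consistency.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\begin{remark}[Negation in contexts]\label{r:error}
The proof of~\cite[Lemma~16]{ko} identifies positive consistency with Boolean implication over a signature that contains $\lnot$ and a ternary equality test $\allEq$.
This overlooks contexts.
For the tautology $x \lor \lnot x \lor x$, that reduction produces the rule $\allEq(X_1,X_2,X_3) \to X_1 \lor \lnot X_2 \lor X_3$.
The rule is not positively consistent, since it rewrites the true tree $\lnot \allEq(\top,\bot,\bot)$ to the false tree $\lnot(\top \lor \lnot\bot \lor \bot)$.
The statement of that lemma is nevertheless correct, by part (d).
\end{remark}

\section{Full consistency of linear rules}\label{s:linear}

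Part (d) says nothing about full consistency of linear rules.
We settle this case with Lemma~\ref{l:image} and the method of representative assignments from~\cite[Theorem~13 and Lemma~15]{berkholz}.

\begin{proposition}
Full consistency of a linear rule $l \to r$ with the language of a given DFTA $\aut$ is decidable in polynomial time.
\end{proposition}
\begin{proof}
Minimize $\aut$ by merging states with $p \leq_{\aut} q \leq_{\aut} p$.
By Theorem~\ref{t:main}(a), we have to test whether $\ev{l} = \ev{r}$.

For partial valuations $\beta,\gamma$ with the same domain, write $\beta \equiv \gamma$ if $\ev{r}(\beta \cup \eta) = \ev{r}(\gamma \cup \eta)$ for all valuations $\eta$ of the remaining variables of the rule.
This equivalence is preserved by unions over disjoint domains, as we can exchange one part at a time.
It can also be tested in polynomial time.
Run the recursion of Lemma~\ref{l:image} on the linear term $r$ in the product $\aut \times \aut$, starting from $\{(\beta(Y),\gamma(Y))\}$ at assigned variables and from the diagonal at the others.
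Then $\beta \equiv \gamma$ exactly when the resulting set lies in the diagonal.

For each subterm $u$ of $l$ and each $q \in \Img(u,\emptyset)$, compute a valuation $\rho_{u,q}$ of the variables of $u$ that gives $u$ the value $q$.
We claim that $\ev{l} = \ev{r}$ if and only if
\begin{enumerate}[(i)]
\item $\rho_{u_1,q_1} \cup \cdots \cup \rho_{u_k,q_k} \equiv \rho_{u,\delta(q_1,\ldots,q_k,f)}$ for each subterm $u = f(u_1,\ldots,u_k)$ of $l$ and all $q_i \in \Img(u_i,\emptyset)$, and
\item $\Img(r,\rho_{l,q}) = \{q\}$ for each $q \in \Img(l,\emptyset)$.
\end{enumerate}
These are $O(|l| \cdot |\aut|)$ polynomial-time tests, so the claim suffices.

Suppose that $\ev{l} = \ev{r}$. Then (ii) is immediate.
The two valuations in (i) give $u$ the same value, and the variables of $u$ occur nowhere else in $l$.
Under every $\eta$ they therefore give $l$, and hence $r$, the same value.

Conversely, assume (i) and (ii).
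By induction on $u$, each valuation $\beta$ of the variables of $u$ satisfies $\beta \equiv \rho_{u,q}$ for $q = \ev{u}(\beta)$.
Indeed, if $u$ is a variable then $\beta = \rho_{u,q}$.
Otherwise we apply the induction hypothesis to each argument of $u$, take the union, and use (i).
For $u = l$, condition (ii) now shows that every extension of $\beta$ gives $r$ the value $\ev{l}(\beta)$.
\end{proof}

\section{Conclusions}
Positive consistency says that the two sides of every rule are related by the syntactic order, and the other two notions follow by reversing rules.
The upper bounds then need only a graph search and evaluation on sets of states.
The lower bound for linear rules comes from grouping the literal occurrences of a CNF formula in two ways.
For linear rules, the one-sided notions are thus \coNP-complete, while full consistency is in polynomial time.
We have not examined whether the polynomial test is fast enough to replace the heuristic of~\cite{ko} in an implementation.

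\end{document}
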